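# When Estimated Response Probabilities Beat the True Ones: Finite-Sample Dominance and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting respondents with estimated response probabilities is held to be at least as efficient as weighting them with the true ones. This statement rests on linearization. We ask whether it can hold for the actual mean squared error due to nonresponse, in a finite sample of size $n$, and for all variables of interest at once. Responses are independent and follow a logistic model with $v$ auxiliary variables. Nothing is assumed about the variable of interest. There are three main results. 1) We construct bounded weights that do not use the true probabilities and have a strictly smaller error than the true weights for every variable of interest. They do so for $v$ up to a constant times $\sqrt n$. 2) Beyond a constant times $\sqrt n$, no estimator has this property, whatever the auxiliary variables. For response homogeneity groups we find the exact constant. 3) No estimator that uses only the respondents' data and the auxiliary totals, as calibration does, has this property, even asymptotically and with $v=2$. We find the sharp factor by which such estimators can lose.

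## 1 Introduction

If the response probabilities were known, dividing the design weights by them would remove the nonresponse bias. In practice they are estimated, which gives a Nonresponse Weighting Adjusted (NWA) estimator. One might expect to pay for this estimation, but the theory says that one gains from it. For Maximum Likelihood Estimation (MLE), the gain is established in surveys by Beaumont (2005) and Kim and Kim (2007). It is also a well-known paradox in the literature on missing data and causal inference (Rosenbaum, 1987; Robins et al., 1994; Hirano et al., 2003; Henmi and Eguchi, 2004). Hasler (2022) places MLE and calibration (Deville and Särndal, 1992) in one framework and reports the same gain for calibration.

These results compare first-order approximations, for one well-behaved variable of interest at a time. A statistical office, however, releases one set of weights for a finite sample, and users apply it to variables of their choice. Can these weights be guaranteed never to be worse than the true ones?

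The closest work is that of Su et al. (2023). For independent and identically distributed data, they show that the first-order gain persists up to about $v=n^{1/2}$ with MLE, and up to about $v=n^{2/3}$ after a bias correction. Their expansions have remainders of unknown sign, so they do not order the actual risks. Herren and Hahn (2023) compare finite-sample variances with discrete auxiliary variables and find that either estimator can win. When the probabilities are known, shrinkage can improve on the Horvitz–Thompson (HT) estimator under designs of random size (Godambe and Joshi, 1965; Karwa and Airoldi, 2023). Shrinkage of order $n^{-1/2}$ is also familiar in minimax estimation (Hodges and Lehmann, 1950; Delarue and Lobel, 2026). Here the probabilities are unknown, and the number of parameters may grow.

We show that the guarantee can be given when $v$ is below a critical number of order $\sqrt n$. Above that order, no bias correction or nonlinear use of the data can provide it. To our knowledge, both statements are new. We also show that the guarantee is out of reach of calibration. In particular, the gain in efficiency reported by Hasler (2022) does not hold for every variable of interest.

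Section 2 sets the notation and Section 3 defines the weights. Sections 4 to 6 contain the results, and Section 7 discusses their scope. The proofs are in the Appendix.

## 2 Framework

A sample $S=\{1,\dots,n\}$ is selected from a population $U$ of size $N$ with inclusion probabilities $\pi_i>0$. Unit $i$ has a value $y_i$ and a vector $x_i\in\mathbb R^v$ whose first component is 1. The matrix $X$ with rows $x_i^\top$, $i\in S$, has rank $v$, and $P=X(X^\top X)^{-1}X^\top$. The value $y_i$ is observed when the response indicator $r_i$ equals 1. All expectations are conditional on $S$, so the sampling design is arbitrary.

Fix $0<p_-<p_+<1$ and write $q_i=1-p_i$. We assume the following.

**(R1)** The $r_i$ are independent, with $\Pr(r_i=1)=p_i$.

**(R2)** $p_i=1/\{1+\exp(-x_i^\top\lambda)\}$ for an unknown $\lambda$ in $\Lambda=\{\lambda: p_-\le p_i\le p_+\text{ for all }i\in S\}$.

Some results also need a bound on the leverages.

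**(P1)** $\max_iP_{ii}\le Ln^{-1/2}$ for a constant $L$.

The average leverage is $v/n$, so (P1) allows $v$ to be of order $\sqrt n$.

An *estimator* is any measurable function of the $r_i$, the observed $y_i$, and the $(x_i,\pi_i)$, $i\in S$. Its *nonresponse mean squared error* is
$$
M(\widehat Y)=\mathrm E(\widehat Y-\widehat Y_\pi)^2,\qquad \widehat Y_\pi=\sum_{i\in S}\frac{y_i}{\pi_i}.
$$
The benchmark is $\widehat Y_p=\sum_{i\in S}r_iy_i/(\pi_ip_i)$, which uses the true probabilities. Put
$$
\sigma_i=\sqrt{p_iq_i},\qquad s_i=\sqrt{q_i/p_i},\qquad z_i=s_iy_i/\pi_i .
$$
Then $V_0:=M(\widehat Y_p)=\|z\|^2$. An estimator *dominates* $\widehat Y_p$ if $M(\widehat Y)\le V_0$ for all $\lambda\in\Lambda$ and all $y\in\mathbb R^n$. Define
$$
\rho=\inf_{\widehat Y}\ \sup_{\lambda\in\Lambda,\ y\ne0}\ \frac{M(\widehat Y)}{V_0}.
$$
Dominance is possible if $\rho<1$ and impossible if $\rho>1$.

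Let $H$ be the orthogonal projection on the column space of $\operatorname{diag}(\sigma)X$, and let $h_i=H_{ii}$. The nonresponse variance of the linearized estimator based on unweighted MLE (Kim and Kim, 2007) is $V^{mle}=\|(I-H)z\|^2$. The classical gain is thus $V_0-V^{mle}=\|Hz\|^2$.

## 3 Estimation

The usual NWA estimators do not dominate $\widehat Y_p$. Take $v=1$, $\pi_i=1$ and $\sum y_i=0$. MLE and calibration both return $n$ times the respondents' mean, and
$$
M/V_0=1+\frac{1+p}{np}+O(n^{-2}).
$$
We offset this cost by shrinking the weights. The resulting bias is paid for out of the classical gain.

Let $\circ$ denote the entrywise product. For a twice continuously differentiable function $\varphi$, chosen below, define
$$
\eta_i=\frac{h_i(1+p_i)}{p_i},\qquad \varepsilon_i=n^{-1/2}\varphi(n^{1/2}\eta_i),\qquad b_i=-\frac{\varepsilon_i}{s_i},
$$
$$
\Omega=bb^\top+\Omega_0,\qquad \Omega_0=\log n\sum_{a\in\{\sigma\circ p,\ \sigma\circ q\}}\operatorname{diag}(a)\,(P\circ P)\operatorname{diag}(a).
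$$
These quantities depend on $\lambda$, and a hat denotes evaluation at $\widehat\lambda$. Let $B=\max(|\operatorname{logit}p_-|,|\operatorname{logit}p_+|)$.

First, solve the estimating equation of Firth (1993),
$$
\sum_{i\in S}\{r_i-\widehat p_i+\widehat h_i(\tfrac12-\widehat p_i)\}x_i=0,\qquad \max_i|x_i^\top\widehat\lambda|\le B+1. \tag{3.1}
$$
Set $\widehat\lambda=0$ unless there is exactly one solution. Second, put $\widehat e_i=\{r_i-\widehat p_i+\widehat h_i(\frac12-\widehat p_i)\}/\widehat\sigma_i$ and compute
$$
w_i=\frac1{\widehat p_i}\left\{1+\frac{\widehat h_i(\frac12-\widehat p_i)}{\widehat p_i}-\widehat\varepsilon_i-\widehat s_i\,(\widehat\Omega\,\widehat e)_i\right\}. \tag{3.2}
$$
Truncate $w_i$ to $[1,1+e^{B+1}]$. The estimator is $\widehat Y_w=\sum_{i\in S}r_iw_iy_i/\pi_i$.

The second term in the braces removes the bias of $1/\widehat p_i$, and the third is the shrinkage. The last term lowers the variance in the direction of the shrinkage bias and in the directions spanned by products of auxiliary variables. The weights always exist, are bounded, and do not depend on $y$.

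## 4 Efficiency I: Finite-Sample Dominance

Define the index
$$
\mathcal K(\lambda)=\sum_{i\in S}\frac{h_i^2(1+p_i)^2}{4p_iq_i}.
$$

**Result 1.** *Suppose that (R1), (R2) and (P1) hold. Let $0<\delta<1$, $c=\delta e^{-B/2}/6$ and $\varphi(x)=x/2+c$. There is an $n_0$, depending only on $p_-,p_+,L,\delta$, such that for $n\ge n_0$,*
$$
M(\widehat Y_w)\le\Big(1-\frac c{\sqrt n}\Big)V_0-\{1-\delta-\mathcal K(\lambda)\}\,(V_0-V^{mle})
$$
*for every $y\in\mathbb R^n$ and every $\lambda\in\Lambda$ with $\mathcal K(\lambda)\le1-\delta$.*

**Remark 1.** The inequality has no remainder, and $n_0$ does not depend on $y$. It covers small domains and variables with outliers. Since $\mathcal K\le Cv\max_iP_{ii}$, the estimator dominates $\widehat Y_p$ for large $n$ as soon as $L$ is small enough. When $\mathcal K$ and $\delta$ are small, it also keeps almost all of the classical gain.

**Remark 2.** The weights can be made doubly robust in the sense of consistency used by Hasler (2022). Let $P_\pi$ project on the column space of $\operatorname{diag}(1/\pi)X$. If $\|P_\pi(r\circ w-1)\|>n^{1/3}$, replace $w$ by a minimizer of this norm over $[1,1+e^{B+1}]^n$.

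Under (R1), (R2) and (P1), equation (A.7) and Hoeffding's inequality show that this replacement has probability smaller than any power of $1/n$. Result 1 is therefore unaffected.

Now drop (R2) and suppose only that $p_i\ge p_-$. Let $y_i$ equal $x_i^\top\beta$ plus centred, uncorrelated errors of bounded variance, independent of the sample and the responses. The vector $1/p$ is feasible, so the expected squared norm is at most $n^{2/3}+v/p_-$. Hence
$$
\mathrm E(\widehat Y_w-\widehat Y_\pi)^2\le(n^{2/3}+v/p_-)\sum_i(x_i^\top\beta/\pi_i)^2+C\sum_i\pi_i^{-2}.
$$
This is $o(N^2)$ if $N\pi_i/n$ is bounded below and $\sum_i(x_i^\top\beta)^2=O(n)$.

## 5 Efficiency II: The Critical Number of Auxiliary Variables

The order $\sqrt n$ cannot be improved. The next result needs no condition on the leverages.

**Result 2.** *Suppose that (R1) and (R2) hold. There are $c_1,c_2>0$, depending only on $p_-$ and $p_+$, such that for all $n$, $v$ and $X$,*
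$$
\rho\ge1+c_1\frac vn-\frac{c_2}{\sqrt n}.
$$
*In particular, no estimator dominates $\widehat Y_p$ when $v>(c_2/c_1)\sqrt n$.*

To locate the transition, let $\tau(\lambda)$ and $\tau_0(\lambda)$ be the unique real solutions of
$$
\sum_{i\in S}\frac{p_i}{q_i}(\eta_i-\tau)_+^2=4,\qquad \sum_{i\in S}\frac{p_i}{q_i}\Big(\frac{h_i}{p_i}-\tau_0\Big)_+^2=4 .
$$
Note that $\tau(\lambda)$ has the sign of $\mathcal K(\lambda)-1$. We speak of *response homogeneity groups* when the columns of $X$ span the indicators of a partition of $S$ into $v$ groups.

**Result 3.** *Suppose that (R1), (R2) and (P1) hold. Uniformly in $X$,*
$$
\sup_\Lambda\tau_0-o(n^{-1/2})\ \le\ \rho-1\ \le\ \sup_\Lambda\tau+o(n^{-1/2}).
$$
*For response homogeneity groups,*
$$
\rho=1+\sup_\Lambda\tau+o(n^{-1/2}).
$$
*The upper bound is attained by weights of the form (3.2).*

**Remark 3.** Suppose that $\sup_\Lambda\mathcal K$ has a limit. For large $n$, dominance is possible if the limit is below 1, and impossible if it is above $(1+p_+)^2$. For response homogeneity groups it is impossible above 1. With groups of equal size, $h_i=v/n$, and the critical number of groups is
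$$
v^*=2\sqrt n\,\min_{p_-\le p\le p_+}\frac{\sqrt{p(1-p)}}{1+p}.
$$
For probabilities between 0.2 and 0.8, this gives $v^*=4\sqrt n/9$.

**Remark 4.** The two bounds also agree for every $X$ with $\max_iP_{ii}=o(n^{-1/2})$. In that case
$$
\rho=1-2\sqrt{\frac{1-p_+}{np_+}}+o(n^{-1/2}).
$$

## 6 Efficiency III: Calibration

The weights (3.2) use the $x_i$ of the nonrespondents, whereas calibration does not. Call an estimator *aggregate* if it is a function of the unordered list of the respondents' $(x_i,\pi_i,y_i)$ and of the totals $\sum_Sx_i/\pi_i$ and $\sum_Ux_i$. This covers calibration at the sample and population levels, with any calibration function.

**Result 4.** *Suppose that (R1) and (R2) hold. Every sequence of aggregate estimators satisfies*
$$
\liminf_{n\to\infty}\ \sup\ \frac{M(\widehat Y)}{V_0}\ \ge\ \frac{(p_-+p_+)^2}{4p_-p_+}>1 .
$$
*The supremum is over $\lambda\in\Lambda$, $y\ne0$, and populations with $S=U$, $\pi_i=1$ and $x_i\in\{(1,0),(1,1),(1,2)\}$.*

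For probabilities between 0.1 and 0.9, the factor is $25/9$. Result 1 applies to the populations used in the proof, so the loss is due entirely to the aggregation.

**Remark 5.** At the level of linearized variances, the factor is sharp. Consider the estimating equation $\sum_ik_i(r_i-p_i)x_i=0$ with $k_i>0$ and $v<n$. Calibration at the sample level has the same linearization as the choice $k_i=1/(\pi_ip_i)$. Let $E$ be an orthonormal basis of the range of $H$, and $K=\operatorname{diag}(k)$. The nonresponse variances of Hasler (2022, Section 7) can be written $\|(I-\Pi)z\|^2$, where $\Pi=KE(E^\top KE)^{-1}E^\top$ is a projection.

The largest ratio to $V_0$ is therefore $\|I-\Pi\|^2=\|\Pi\|^2$. By the Kantorovich inequality,
$$
\|\Pi\|^2\le\max_{x\neq 0}\frac{\|Kx\|^2\|x\|^2}{(x^\top Kx)^2}\le\frac{(\min k+\max k)^2}{4\min k\,\max k}.
$$
For calibration with equal $\pi_i$, this is at most the factor in Result 4.

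The largest ratio equals 1 exactly when $\Pi$ is orthogonal, that is, when $K$ maps the column space of $X$ into itself. The efficiency claim in that section of Hasler (2022) needs this condition. For instance, take three levels of equal size with $p=(0.2,0.5,0.8)$ and $y=(1,-8,16)$. The linearized calibration estimator then has variance about $1.16\,V_0$.

It is known that particular doubly robust estimators can be inefficient (Cao et al., 2009; Tan, 2010). Result 4 shows that no aggregate estimator avoids the loss.

## 7 Discussion

Estimated response probabilities can beat the true ones exactly, for all variables of interest at once. This requires more information than the auxiliary totals, and a response model with at most of the order of $\sqrt n$ parameters.

The results have four limits.

1. Near the critical number, the worst-case gain or loss has relative order $n^{-1/2}$. Result 2 is thus compatible with the first-order results of Su et al. (2023).
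2. We have not computed $n_0$.
3. For general $X$ with $v$ of order $\sqrt n$, the critical value of $\sqrt{\mathcal K}$ is determined only within the factor $1+p_+$.
4. The quantity $M$ is the error due to nonresponse. For a census it is the whole error. For a sample, the total error also contains the sampling variance and a covariance between the sampling error and the conditional bias, which we do not study.

## Appendix

Replacing $y_i$ by $y_i/\pi_i$, we take $\pi_i=1$. We write $\alpha=n^{-1/2}$. The norm $\|\cdot\|$ is the Euclidean or operator norm. Functions and ratios of vectors are taken entrywise, and $A_j$ is column $j$ of a matrix $A$.

### A.1 Preliminaries

In Sections A.1 to A.3, (P1) holds and $n$ is large. Constants $C$ depend only on $p_-,p_+,L$ and on local bounds for $\varphi,\varphi',\varphi''$. Both $\|A\|\lesssim a$ and $A=\tilde O(a)$ mean $\|A\|\le C(\log n)^Ca$. We write $\tilde O_\infty$ for the same bound on the largest entry, and $\tilde O_{L^2}$ for the same bound on $(\mathrm E\|A\|^2)^{1/2}$.

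We have $h_i\le C\alpha$ and $v\le L/\alpha$. Hence, for any matrix or vector $A$,
$$
\text{each row of }HA\text{ has norm at most }C\alpha^{1/2}\|A\|. \tag{A.1}
$$
If $|R_{ij}|\le|A_{ij}A'_{ij}|$ for all $i,j$, the Cauchy–Schwarz inequality gives
$$
\|R\|\le(\text{largest row norm of }A)\,(\text{largest column norm of }A'). \tag{A.2}
$$

Fix the true $\lambda$ and put
$$
\xi=\frac{r-p}\sigma,\qquad g=H\xi,\qquad t=\frac{1-2r}\sigma,\qquad \kappa=\mathrm Et=s-\frac1s,\qquad G=P\circ P .
$$
Then $r/p=1+s\circ\xi$ and $1/\sigma=s+1/s$. The matrix $G$ has entries $O(\alpha^2)$, row sums $O(\alpha)$ and row norms $O(\alpha^{3/2})$.

For a function $F$ of $r$, let $D_jF=\sigma_j(F|_{r_j=1}-F|_{r_j=0})$, which does not depend on $r_j$. For scalar $F$, let $DF$ be the vector of the $D_jF$. For vector $F$, let it be the matrix with columns $D_jF$. Flipping $r_j$ turns $F$ into $F^{(j)}=F+t_jD_jF$. We have
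$$
\mathrm E(\xi_jF)=\mathrm ED_jF,\qquad D_j(FF')=F\,D_jF'+F'^{(j)}D_jF .
$$
We also use a second-order form of the Efron–Stein inequality (Efron and Stein, 1981; Houdré, 1997):
$$
\operatorname{Var}F\le\|\mathrm EDF\|^2+\tfrac12\mathrm E\|DF-\mathrm EDF\|^2\le \mathrm E\|DF\|^2. \tag{A.3}
$$
To check it, expand $F=\sum_{A\subset S}F_A\prod_{i\in A}\xi_i$. The middle expression equals $\sum_{|A|=1}F_A^2+\frac12\sum_{|A|\ge2}|A|F_A^2$.

Let $\mathcal G$ be the event on which
$$
\|g\|_\infty\le\alpha^{1/2}\log n,\qquad |b^\top\xi|\le\log n,\qquad \|G(a\circ\xi)\|_\infty\le\alpha^{3/2}\log n
$$
for $a=\sigma\circ p$ and $a=\sigma\circ q$. By Hoeffding's inequality, $\Pr(\mathcal G^c)$ is smaller than any power of $1/n$. Every variable below is bounded by a power of $n$. We therefore state pathwise bounds on $\mathcal G$ and ignore $\mathcal G^c$ in expectations.

The quantities $p,\sigma,s,h,\varepsilon,b$ make sense for any vector of logits $\theta\in[-B-1,B+1]^n$. Call a map $d$ from this cube to $\mathbb R^n$ *small* if
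$$
\|d\|_\infty\le C\alpha,\qquad \|\nabla d[e]\|_l\le C\alpha\|e\|_l,\qquad \|\nabla^2d[e,e']\|_k\le C\alpha\|e\|_l\|e'\|_{l'}
$$
for all $l,l'\in\{2,\infty\}$, where $1/k=1/l+1/l'$.

**Lemma 1.** *The map $h$ is small. If $d$ is small and the functions $F_i$ have uniformly bounded derivatives up to order two on compact sets, then $\theta\mapsto(\alpha F_i(\theta_i,d_i(\theta)/\alpha))_i$ is small.*

*Proof.* The second claim follows from the chain rule and Hölder's inequality.

For the first, write $h_i=W_iA_{ii}$, where $W=\sigma^2$ and $A=X\{X^\top\operatorname{diag}(W)X\}^{-1}X^\top$. We have $\|A\|\le C$ and $\|A_i\|^2\le CA_{ii}\le C\alpha$. The Jacobian of $(A_{ii})_i$ with respect to $W$ is $-A\circ A$, whose absolute row and column sums are $O(\alpha)$.

The second derivative has entries $2A_i^\top\operatorname{diag}(e)A\operatorname{diag}(e')A_i$, which are bounded by $C\|e\circ A_i\|\,\|e'\circ A_i\|$. For $l\in\{2,\infty\}$, the vector $(\|e\circ A_i\|)_i$ has $l$-norm at most $C\alpha^{1/2}\|e\|_l$. Hölder's inequality and the chain rule finish the proof. ∎

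### A.2 The fitted model

Let $\theta=X\lambda$ and $u=\sigma\circ X(\widehat\lambda-\lambda)$. We regard the fitted quantities as functions of $u$, through the logits $\theta+u/\sigma$. Put
$$
m_0(u)=\frac{\widehat p-p}\sigma,\qquad m_1(u)=\frac{\widehat h\circ(\frac12-\widehat p)}\sigma,\qquad m=m_0-m_1,\qquad \zeta=\xi-m(u).
$$
The map $m_0$ is smooth and acts entrywise, with $m_0(u)=u+\kappa\circ u^2/2+O(|u|^3)$. The map $m_1$ is small, with $m_1(0)=\kappa\circ h/2$. Equation (3.1) reads $Hu=u$ and $H\zeta=0$. Let $J=Du$, so that $J=HJ$.

**Lemma 2.** *The following hold on $\mathcal G$.*

*(a) Equation (3.1) has exactly one solution, with $\|u\|_\infty\lesssim\alpha^{1/2}$ and $\|u-g\|\lesssim1$. This remains true after one $r_j$ is flipped.*

*(b) We have*
$$
J=H-H\operatorname{diag}(\kappa\circ u)H+\tilde O(\alpha),\qquad J_{jj}=h_j-\sum_iH_{ij}^2\kappa_iu_i+\tilde O(\alpha^2).
$$
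*In particular, $J(I-H)=\tilde O(\alpha)$. The rows and columns of $J-H$ are $\tilde O(\alpha)$, and its entries are $\tilde O(\alpha^{3/2})$.*

*(c) If $\chi$ acts entrywise and has three bounded derivatives, then*
$$
D\chi(u)=\operatorname{diag}\{\chi'(u)\}J+\tfrac12\operatorname{diag}\{\chi''(0)\}(H\circ H)\operatorname{diag}(t)+\tilde O(\alpha^{3/2}).
$$

*(d) If $d$ is small, then $Dd(u)=\nabla d(u)J+R$ with $\|R_j\|_1\lesssim\alpha^2$. The matrix $Dd(u)-\nabla d(0)H$ is both $\tilde O(\alpha^{3/2})$ and $\tilde O_\infty(\alpha^{5/2})$. In particular, $Dd(u)$ is both $\tilde O(\alpha)$ and $\tilde O_\infty(\alpha^2)$.*

*(e) We have $D\zeta=I-H+\tilde O(\alpha^{1/2})$ and $D\zeta\,(I-H)=I-H+\tilde O(\alpha)$. The matrix $D\zeta-I$ has entries $\tilde O(\alpha)$ and columns $\tilde O(\alpha^{1/2})$.*

*Proof.* (a) The derivative of $m_0$ is bounded below, and $\|\nabla m_1\|\le C\alpha$. Thus
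$$
\langle m(u)-m(u'),u-u'\rangle\ge\|u-u'\|^2/C, \tag{A.4}
$$
which gives uniqueness. A flip changes each $g_i$ by $O(\alpha)$. Hence $\|m(g)-g\|\le C(\log n)^2$ on $\mathcal G$ and after one flip.

Let $e=He$ with $\|e\|\le(\log n)^3$. By (A.1), $g+e$ lies in the domain of $m$. By (A.4), $\langle H\{m(g+e)-\xi\},e\rangle>0$ on the boundary of this ball. Brouwer's theorem gives a zero inside it, and the bounds follow.

(b) Subtracting the equations before and after a flip gives $H\,Dm(u)=H$. By (A.4) and (A.1), $\|J_j\|\le C\alpha^{1/2}$ and $\|J_j\|_\infty\le C\alpha$.

Taylor's formula gives $Dm(u)=\nabla m(u)J+R'+R''$, with remainders coming from $m_0$ and $m_1$ respectively. The first satisfies $|R'_{ij}|\le CJ_{ij}^2$, so $\|R'\|\le C\alpha\|J\|$ by (A.1) and (A.2). Since $m_1$ is small,
$$
\|R''_j\|_1\le C\alpha^2,\quad \|R''_j\|\le C\alpha^{5/2},\quad \|R''_j\|_\infty\le C\alpha^3,\quad\text{and so}\quad \|R''\|\le C\alpha^{3/2}. \tag{A.5}
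$$
We obtain
$$
J=H-H\{(\nabla m-I)J+R'+R''\},\qquad \nabla m-I=\operatorname{diag}(\kappa\circ u)+\tilde O(\alpha).
$$
This yields first $\|J\|\le2$ and then the expansion of $J$. The stated consequences follow from (A.1). For $J_{jj}$, take entry $(j,j)$ of the same identity and use $\|J_j-H_j\|\lesssim\alpha$ and $\|H_j\|_\infty\|R'_j+R''_j\|_1\le C\alpha^2$.

(c) Entry $(i,j)$ equals $\chi_i'(u_i)J_{ij}+\frac12t_j\{\chi_i''(0)+\tilde O(\alpha^{1/2})\}J_{ij}^2$. Apply (A.2) to the error term and to $J\circ J-H\circ H=(J-H)\circ(J+H)$.

(d) The remainder $R$ obeys (A.5). The matrix $\nabla d(u)-\nabla d(0)$ has norm $\tilde O(\alpha^{3/2})$ on both $\ell_2$ and $\ell_\infty$. Now apply (b).

(e) Apply (b) to (d) to $D\zeta=I-Dm_0(u)+Dm_1(u)$, noting that $|D_jm_{0,i}|\le C|J_{ij}|$. ∎

**Lemma 3.** *We have $\|\mathrm Eu\|+\|\mathrm E\zeta\|\lesssim\alpha$ and $\|\mathrm Eu\|_\infty\lesssim\alpha^{3/2}$. Uniformly in $i$, the quantities*
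$$
\mathrm E(u_i-g_i)^2,\qquad \mathrm Eu_i^2-h_i,\qquad \mathrm Eu_i^3,\qquad \mathrm EJ_{ii}-h_i
$$
*are $\tilde O(\alpha^2)$. If $d$ is small, then $\mathrm Ed(u)=d(0)+\tilde O_\infty(\alpha^2)$. For a nonrandom $e$ with $\|e\|\le C$, both $e^\top\{d(u)-d(0)\}$ and $(e\circ\xi)^\top\{d(u)-d(0)\}$ are $\tilde O_{L^2}(\alpha)$.*

*Proof.* Let $\mu=\|\mathrm Eu\|_\infty\lesssim\alpha^{1/2}$. By Lemma 2(b) and (A.3), $\operatorname{Var}(u_i-g_i)\lesssim\alpha^2$. Also $\|\mathrm EJ-H\|\lesssim\mu+\alpha$, so by (A.1),
$$
\operatorname{Cov}(g_i,u_i-g_i)=\sum_jH_{ij}(\mathrm EJ-H)_{ij}=\tilde O(\alpha\mu+\alpha^2).
$$
Hence $\mathrm Eu_i^2=h_i+(\mathrm Eu_i)^2+\tilde O(\alpha\mu+\alpha^2)$.

Next, $\mathrm Eg_i^3=O(\alpha^2)$ and $|u_i^3-g_i^3|\lesssim\alpha|u_i-g_i|$, so $\mathrm Eu_i^3=\tilde O(\alpha\mu+\alpha^2)$. For a small map, Taylor's formula gives $\mathrm Ed(u)=d(0)+\tilde O_\infty(\alpha\mu+\alpha^2)$.

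Expand $m_0$ to third order. The term $\kappa\circ h/2$ cancels with $m_1(0)$, and
$$
-\mathrm E\zeta=\mathrm Em(u)=\mathrm Eu+\kappa\circ(\mathrm Eu)^2/2+\tilde O_\infty(\alpha\mu+\alpha^2).
$$
Applying $H$ gives $\|\mathrm Eu\|\lesssim\mu\|\mathrm Eu\|+\mu+\alpha$. Since $\mu\le C\alpha^{1/2}\|\mathrm Eu\|$ by (A.1), we get $\|\mathrm Eu\|\lesssim\alpha$. The moment bounds follow.

Finally, by Lemma 2(d), the two linear forms have means $\tilde O(\alpha^2\sqrt n)=\tilde O(\alpha)$ and discrete gradients $\tilde O(\alpha)$. Apply (A.3). ∎

### A.3 The weights

Take $w$ before truncation and put $\psi=(p\circ w-1)/s$. Formula (3.2) becomes $\psi=\psi_0+\psi_1-\psi_2-\psi_3$, where
$$
\psi_0=\sigma\circ(e^{-u/\sigma}-1),\qquad \psi_2=\bar b(u)f,\qquad f=\tilde b(u)^\top\zeta,
$$
$$
\psi_3=\log n\sum_a\bar a(u)\circ G\{\tilde a(u)\circ\zeta\}.
$$
A bar denotes the fitted value multiplied by $p\widehat s/(\widehat ps)$. A tilde denotes the fitted value multiplied by $\sigma/\widehat\sigma$. By Lemma 1, the maps $\psi_1,\bar b,\tilde b$ are small, with
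$$
\psi_1(0)=b+\kappa\circ h/2,\qquad \bar b(0)=\tilde b(0)=b.
$$
The maps $\bar a,\tilde a$ are smooth, act entrywise, and equal $a$ at $u=0$. The error of the estimator is
$$
T=\widehat Y_w-\widehat Y_\pi=z^\top\xi+z_r^\top\psi,\qquad z_r=z\circ(1+s\circ\xi). \tag{A.6}
$$

**Lemma 4.** *Let $z'$ be nonrandom, with $Hz'=0$ and $\|z'\|\le C$.*

*(a) We have $\|Df\|\lesssim1$, $|\mathrm Ef|\lesssim\alpha^{1/2}$, and*
$$
Df=(I-H)b+\tilde O_{L^2}(\alpha^{1/2}),\qquad Df^\top z'=b^\top z'+\tilde O_{L^2}(\alpha).
$$
*Consequently, $f=\tilde O_{L^2}(1)$ and $\|Df\|_\infty=\tilde O_{L^2}(\alpha^{1/2})$.*

*(b) We have $\psi_3=\tilde O_\infty(\alpha^{3/2})$, and both $\mathrm E\psi_3$ and $D\psi_3$ are $\tilde O_\infty(\alpha^2)$. Moreover, $\|D\psi_3\|\lesssim\alpha$ and $D\psi_3\,z'=\Omega_0z'+\tilde O(\alpha^{3/2})$.*

*Proof.* (a) The product rule gives
$$
D_jf=\tilde b^\top D_j\zeta+\zeta^\top D_j\tilde b+t_j(D_j\zeta)^\top D_j\tilde b.
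$$
By Lemma 2(d,e), the last term is $\tilde O(\alpha^2)$ and the second is $\zeta^\top\nabla\tilde b(u)J_j+\tilde O(\alpha^2)$. Therefore
$$
Df=(D\zeta)^\top\tilde b(u)+J^\top\nabla\tilde b(u)^\top\zeta+\tilde O(\alpha).
$$
Both $\tilde b(u)$ and $\nabla\tilde b(u)^\top\zeta$ have bounded norm. So $\|Df\|\lesssim1$ and $Df^\top z'=\tilde b(u)^\top z'+\tilde O(\alpha)$, to which Lemma 3 applies.

Put $A=\nabla\tilde b(0)$. The same display gives $Df=(I-H)b+HA^\top\xi+\tilde O(\alpha^{1/2})$, and $\mathrm E\|HA^\top\xi\|^2\le C\alpha^2v\le C\alpha$.

For the mean, write
$$
\mathrm Ef=b^\top\mathrm E\zeta+\mathrm E\{\tilde b(u)-b\}^\top\xi-\mathrm E\{\tilde b(u)-b\}^\top m(u).
$$
The first term is $\tilde O(\alpha)$. The second is $\operatorname{tr}\mathrm ED\tilde b=\operatorname{tr}(AH)+\tilde O(\alpha^{1/2})$. In the third, use $\tilde b(u)-b=Ag+\tilde O(\alpha)$, $m(u)=g+\tilde O(1)$ and $\|g\|\lesssim\alpha^{-1/2}$. It equals $\mathrm Eg^\top Ag+\tilde O(\alpha^{1/2})=\operatorname{tr}(AH)+\tilde O(\alpha^{1/2})$. The two traces cancel.

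The consequences follow from (A.3) and (A.1).

(b) Fix $a$ and let $F=\tilde a(u)\circ\zeta=a\circ\xi+\tilde O_\infty(\alpha^{1/2})$. Then
$$
\mathrm EF_i=a_i\mathrm E\zeta_i+\mathrm ED_i\tilde a_i-\mathrm E(\tilde a_i-a_i)m_i(u)=\tilde O(\alpha).
$$
The product rule, Lemma 2 and (A.2) give
$$
DF=\operatorname{diag}(\tilde a)D\zeta+\operatorname{diag}(\zeta\circ\tilde a')J+\tilde O(\alpha).
$$
So $\|DF\|\lesssim1$ and $DF\,z'=a\circ z'+\tilde O(\alpha^{1/2})$. The off-diagonal entries of $DF$ are $\tilde O(\alpha)$.

By the bounds on $G$, we have $GF=\tilde O_\infty(\alpha^{3/2})$, while $\mathrm E(GF)$ and $G\,DF$ are $\tilde O_\infty(\alpha^2)$. Finally, $\bar a=a+\tilde O_\infty(\alpha^{1/2})$. By the product rule and (A.2), the matrix $D(\bar a\circ GF)-\operatorname{diag}(a)\,G\,DF$ is both $\tilde O(\alpha^{3/2})$ and $\tilde O_\infty(\alpha^2)$. Sum over $a$. ∎

On $\mathcal G$ we have $f=b^\top\xi+\tilde O(\alpha^{-1/2})$. It follows that
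$$
w=1/p+\tilde O_\infty(\alpha^{1/2}), \tag{A.7}
$$
so the truncation is inactive on $\mathcal G$.

**Lemma 5.** *Let $\|z\|=1$ and $\nu=|b^\top z|+\|Hz\|$. Put*
$$
\mathcal S=(1-\|b\|^2)(b^\top z)^2+\|H(z-bb^\top z)\|^2 .
$$
*Uniformly in $\lambda\in\Lambda$ and $z$,*
$$
M(\widehat Y_w)\le1+\sum_iz_i^2(\eta_i-2\varepsilon_i)-\mathcal S+\tilde O\{\alpha^{1/2}(\alpha+\nu^2)\}.
$$

*Proof.* Let $z'=(I-H)(z-bb^\top z)$. Then $\|z-z'\|+|b^\top z'|\le C\nu$, and
$$
(b^\top z)^2+\|z'\|^2=1-\mathcal S,\qquad z^\top z'=\|z'\|^2+(b^\top z)(b^\top z'). \tag{A.8}
$$
Define the positive semidefinite form $Q(e,e')=e^\top(H\circ H)e'$, and let
$$
\mathcal Q=Q(z\circ s,z\circ s)+Q(z/s,z/s).
$$

*Step 1: the mean.* We have $D_i\psi_{0,i}=-J_{ii}+h_iu_i/\sigma_i+\tilde O(\alpha^2)$. Expand $\psi_0$ to third order, apply Lemmas 3 and 4(b), and use $1/\sigma+\kappa=2s$. For $\psi'=\psi_0+\psi_1-\psi_3$, this gives
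$$
\mathrm E\psi'=b+s\circ h-\mathrm Eu+\tilde O_\infty(\alpha^2),\qquad \mathrm ED_i\psi'_i=-h_i+\tilde O(\alpha^2). \tag{A.9}
$$
Hence
$$
\mathrm Ez_r^\top\psi'=\sum_iz_i(\mathrm E\psi_i'+s_i\mathrm ED_i\psi_i')=b^\top z+\tilde O(\alpha).
$$
By Lemma 3,
$$
z_r^\top\bar b(u)=b^\top z+\tilde O_{L^2}(\alpha). \tag{A.10}
$$
Together with Lemma 4(a), this yields
$$
\mathrm ET=b^\top z+\tilde O(\alpha+\nu\alpha^{1/2}). \tag{A.11}
$$

*Step 2: the gradient.* Put $\psi_j^*=\psi_j+t_jD_j\psi_j$. From (A.6),
$$
DT=z+z\circ s\circ\psi^*+(D\psi)^\top z_r. \tag{A.12}
$$
By Lemma 4(a), $\psi_{2,j}=\tilde O_{L^2}(\alpha)$, $\mathrm E\psi_{2,j}=\tilde O(\alpha^{3/2})$ and $D_j\psi_{2,j}=\tilde O_{L^2}(\alpha^{3/2})$. Moreover, $t_j$ is independent of $D_j\psi_j$, and $s_j(s_j-\kappa_j)=1$. So Lemma 3 and (A.9) give
$$
\psi_j^*=-g_j+\tilde O_{L^2}(\alpha),\qquad s_j\mathrm E\psi_j^*=h_j-\varepsilon_j+\tilde O(\alpha^{3/2}). \tag{A.13}
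$$

The matrices $D\psi_1$ and $D\psi_3$ are $\tilde O(\alpha)$. By Lemmas 2(d) and 4(a),
$$
D\psi_2=\bar b\,Df^\top+f\,\nabla\bar b(0)H+\tilde O_{L^2}(\alpha^{3/2}). \tag{A.14}
$$
Thus $(D\psi_2)^\top z_r=(b^\top z)(I-H)b+\tilde O_{L^2}(\alpha+\nu\alpha^{1/2})$.

By Lemma 2(b,c),
$$
(D\psi_0)^\top z_r=-Hz_r+H(u\circ z_r/\sigma)+H\operatorname{diag}(\kappa\circ u)Hz_r+\tilde O(\alpha).
$$
Here $Hz_r=\tilde O_{L^2}(\nu+\alpha^{1/2})$, which bounds the third term. In the second term, replacing $u$ by $g$ costs $\tilde O_{L^2}(\alpha)$. So does then replacing $z_r$ by $z$. Indeed, $\mathrm E\xi_i\xi_jg_ig_j=h_ih_j+H_{ij}^2$ for $i\neq j$ and $\mathrm E\xi_i^2g_i^2=O(\alpha)$, whence $\mathrm E\|H(e\circ g\circ\xi)\|^2\le C\alpha^2\|e\|^2$ for every nonrandom $e$.

Altogether,
$$
DT=z'+\Delta+\tilde O_{L^2}(\alpha+\nu\alpha^{1/2}), \tag{A.15}
$$
where
$$
\Delta=-z\circ s\circ g-H(z\circ s\circ\xi)+H(z\circ g/\sigma).
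$$
The vector $\Delta$ is centred and is $\tilde O_{L^2}(\alpha^{1/2})$. Since $\mathrm Eg_ig_j=\mathrm Eg_i\xi_j=H_{ij}$,
$$
\begin{aligned}
\tfrac12\mathrm E\|\Delta\|^2&=\sum_iz_i^2s_i^2h_i+Q(z\circ s,z\circ s)-2Q(z\circ s,z/\sigma)+\tfrac12Q(z/\sigma,z/\sigma)\\
&\le\sum_iz_i^2s_i^2h_i+C\mathcal Q .
\end{aligned}\tag{A.16}
$$

*Step 3: the mean gradient along $z'$.* This component is needed to higher accuracy. In this step, all relations hold up to $\tilde O(\alpha^{3/2}+\alpha\nu)$.

We have $\|Jz'\|\lesssim\alpha$ and $z_r^\top Jz'=(Hz_r)^\top Jz'$, so the first term in Lemma 2(c) is negligible. The variables $z_{r,i}$ and $t_j$ are independent for $i\ne j$. Hence
$$
\mathrm Ez_r^\top D\psi_0\,z'=\tfrac12Q(z/\sigma,\kappa\circ z)\le C\mathcal Q .
$$
The contribution of $\psi_1$ is negligible by Lemma 2(d). By (A.10), (A.14) and Lemma 4,
$$
\mathrm Ez_r^\top D\psi_2\,z'=(b^\top z)(b^\top z'),\qquad \mathrm Ez_r^\top D\psi_3\,z'=z^\top\Omega_0z .
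$$
Insert these relations, (A.8) and (A.13) into (A.12). This gives
$$
z'^\top(\mathrm EDT-z')\le\sum_iz_i^2(h_i-\varepsilon_i)+C\mathcal Q-z^\top\Omega_0z. \tag{A.17}
$$

*Step 4: conclusion.* Apply (A.3) to $T$, writing
$$
\|\mathrm EDT\|^2=\|z'\|^2+2z'^\top(\mathrm EDT-z')+\|\mathrm EDT-z'\|^2.
$$
Using (A.8), (A.11) and (A.15) to (A.17), we get
$$
\mathrm ET^2\le1-\mathcal S+\sum_iz_i^2\{(2+s_i^2)h_i-2\varepsilon_i\}+C\mathcal Q-2z^\top\Omega_0z+\tilde O\{\alpha^{1/2}(\alpha+\nu^2)\}.
$$
Here $(2+s_i^2)h_i=\eta_i$. Taking the columns of $X$ orthonormal and using the Frobenius norm,
$$
Q(e,e)=\|H\operatorname{diag}(e)H\|_F^2\le C\|X^\top\operatorname{diag}(\sigma^2\circ e)X\|_F^2=C(\sigma^2\circ e)^\top G(\sigma^2\circ e).
$$
Since $\sigma^2s=\sigma q$ and $\sigma^2/s=\sigma p$, it follows that $\mathcal Q\le Cz^\top\Omega_0z/\log n$. So $C\mathcal Q-2z^\top\Omega_0z\le0$ for large $n$. ∎

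**Proof of Result 1.** If $\|b\|<1$, apply the Cauchy–Schwarz inequality to $\|Hz\|\le\|b\|\,|b^\top z|+\|H(z-bb^\top z)\|$. This gives
$$
\mathcal S\ge(1-\|b\|^2)\max\{\|Hz\|^2,(b^\top z)^2\}\ge(1-\|b\|^2)\,\nu^2/4. \tag{A.18}
$$
Here $\varepsilon_i=\eta_i/2+c\alpha$. Thus $\|b\|\le\sqrt{\mathcal K}+\delta/6$, and $\|b\|^2\le\mathcal K+\delta/2\le1-\delta/2$. For $\|z\|=1$, Lemma 5 and (A.18) give
$$
M\le1-2c\alpha+o(\alpha)-\{1-o(1)\}\mathcal S\le1-c\alpha-(1-\delta-\mathcal K)\|Hz\|^2
$$
for $n\ge n_0$. The general case follows by homogeneity in $y$. ∎

**Proof of the upper bound in Result 3.** Let $\bar\tau=\sup_\Lambda\tau$, so that $|\bar\tau|\le C\alpha$. Fix a small $\delta>0$ and a smooth $\varphi_0$ with $(x-2\delta)_+\le\varphi_0(x)\le(x-\delta)_+$. Take $\varphi(x)=\varphi_0(x-\bar\tau/\alpha)/2$. Then $\eta_i-2\varepsilon_i\le\bar\tau+2\delta\alpha$.

Since $\eta_i-\bar\tau\le C\alpha$, we also have $0\le2\varepsilon_i\le(1-\delta/C)(\eta_i-\bar\tau)_+$. Hence $\|b\|\le1-\delta/C$ on $\Lambda$. Lemma 5 and (A.18) give $M/V_0\le1+\bar\tau+3\delta\alpha$ for large $n$. ∎

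### A.4 Lower bounds

We use an information inequality of van Trees type (see Gill and Levit, 1995). The prior regresses $y$ on the odds $o_i=q_i/p_i=e^{-x_i^\top\lambda}$. Regression on such a variable is a classical way to obtain the HT estimator as a predictor (see Firth and Bennett, 1998). The additional step here is to move $\lambda$ in a direction that depends on the noise in $y$.

Let $\lambda$ have a Lipschitz density $\varpi$, supported in $\Lambda$, with finite Fisher information. Fix a vector $d$ with positive entries, a positive definite matrix $\Gamma$, and $\gamma>0$. Let $\beta\sim N(0,\gamma)$ and $e\sim N(0,\Gamma)$ be independent of each other and of $(\lambda,r)$, and set
$$
y=\beta\,d\circ o+e.
$$
Until the proof of Result 4, $\mathrm E$ averages over all these variables. Let $\ell=\nabla_\lambda\log\{\varpi(\lambda)\Pr_\lambda(r)\}$.

**Lemma 6.** *Let $\Phi$ be a $v\times n$ matrix that depends only on $r$, and let $A=\operatorname{diag}(d\circ o)X\Phi$. Then*
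$$
\begin{aligned}
(\rho-1)\,\mathrm EV_0\ \ge\ &\sum_i\{2d_i-d_i^2(\Gamma^{-1})_{ii}-\Gamma_{ii}\}\mathrm Eo_i
+2\sum_id_i\mathrm E(r_io_ix_i^\top\Phi_i)-\mathrm E\,\ell^\top\Phi\Gamma\Phi^\top\ell\\
&-\frac1\gamma-\gamma\sum_id_i^2\mathrm Eo_i^3-2\gamma\,\mathrm E\|\Gamma^{-1/2}A\Gamma^{1/2}\|_F^2,
\end{aligned}
$$
*where $\mathrm EV_0=\sum_i\Gamma_{ii}\mathrm Eo_i+\gamma\sum_id_i^2\mathrm Eo_i^3$.*

*Proof.* Put $k=d\circ(r/p-1)$. For fixed $r$, consider the vector field
$$
\dot\beta=1,\qquad\dot\lambda=-\Phi e,\qquad\dot e=-k-\beta Ae .
$$
Along this field, $\dot y=d\circ(1-r)/p$. So the observed values do not move, while $Y=\sum y_i$ satisfies $\mathrm E\dot Y=\sum d_i\mathrm Eo_i$.

For smooth $F$ that grows at most polynomially together with its derivatives, integration by parts gives $\mathrm E\dot F=\mathrm EF\Psi$, where
$$
\Psi=\frac\beta\gamma+e^\top(\Phi^\top\ell-\Gamma^{-1}k)-\beta(e^\top\Gamma^{-1}Ae-\operatorname{tr}A).
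$$
Taking for $F$ smooth compactly supported functions of the observed data shows that $\Psi$ has conditional mean zero given these data. Every square-integrable estimator therefore satisfies
$$
\mathrm E(Y-\widehat Y)^2\ge2\mathrm E(Y-\widehat Y)\Psi-\mathrm E\Psi^2=2\sum_id_i\mathrm Eo_i-\mathrm E\Psi^2 .
$$

Given $(\beta,\lambda,r)$, the three terms of $\Psi$ are orthogonal. The first has second moment $1/\gamma$. The third has second moment at most $2\gamma\mathrm E\|\Gamma^{-1/2}A\Gamma^{1/2}\|_F^2$. The second has second moment
$$
\sum_id_i^2(\Gamma^{-1})_{ii}\mathrm Eo_i-2\mathrm Ek^\top\Phi^\top\ell+\mathrm E\,\ell^\top\Phi\Gamma\Phi^\top\ell .
$$
Integration by parts in $\lambda$ gives $\mathrm Ek^\top\Phi^\top\ell=\sum_id_i\mathrm E(r_io_ix_i^\top\Phi_i)$. Finally, $\mathrm E(Y-\widehat Y)^2\le\sup(M/V_0)\,\mathrm EV_0$. ∎

**Proof of Result 2.** Take the columns of $X$ orthonormal. Let $\lambda_c$ make all logits equal to the midpoint of $[\operatorname{logit}p_-,\operatorname{logit}p_+]$. Let $\omega$ be $\pi$ divided by the length of this interval. Put $\vartheta_i=x_i^\top(\lambda-\lambda_c)$, and take
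$$
\varpi(\lambda)\propto\prod_i\cos^2(\omega\vartheta_i)\quad\text{on }\Lambda .
$$
This density has a Lipschitz gradient. So its Fisher information has trace
$$
\mathrm E\{-\operatorname{tr}\nabla^2\log\varpi\}=2\omega^2\sum_i\|x_i\|^2\,\mathrm E\sec^2(\omega\vartheta_i).
$$

Marginals of log-concave functions are log-concave (Prékopa, 1973). The density of $\vartheta_i$ is therefore $\cos^2(\omega\vartheta)$ times an even function that is nonincreasing in $|\vartheta|$. This factor can only lower the mean of $\sec^2(\omega\vartheta_i)$, which equals 2 without it. Hence $\mathrm E\|\ell\|^2\le(4\omega^2+\frac14)v$.

Apply Lemma 6 with $d_i=1$, $\Gamma=I$, $\gamma=\alpha$ and $\Phi_i=\delta r_ix_i$. The first sum vanishes, and
$$
(\rho-1)\mathrm EV_0\ge2\delta(1-p_+)v-C\delta^2v-C\sqrt n,
$$
where $C$ depends only on $p_-$ and $p_+$. Choose $\delta$ small and use $n/C\le\mathrm EV_0\le Cn$. ∎

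**Proof of the lower bounds in Result 3.** First fix $\lambda_0$ whose logits stay a fixed distance from $\operatorname{logit}p_\pm$. Here $p,q,s,\sigma,H,h$ are evaluated at $\lambda_0$. Normalize $X$ so that $\operatorname{diag}(\sigma)X$ has orthonormal columns.

Let $\chi$ be a Lipschitz function equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty)$. Take $\varpi$ proportional to the $N(\lambda_0,(\log n)^2I)$ density multiplied by $\chi\{n^{1/8}\|X(\lambda-\lambda_0)\|_\infty\}^2$. By (P1), the cutoff acts with Gaussian probability smaller than any power of $1/n$. So the trace $4\int\|\nabla\sqrt\varpi\|^2$ of the Fisher information is $o(v)$. On the support, $p_i(\lambda)=p_i+o(1)$ uniformly in $i$.

Let $a$ be a vector with entries between two positive constants, and let $0\le\iota<1$. Assume that $\iota=0$ or that $\operatorname{diag}(a)$ commutes with $H$. With $\iota'=\iota/(1-\iota)$, take
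$$
d=a/s^2,\qquad \Gamma=\operatorname{diag}(\sqrt d)(I-\iota H)\operatorname{diag}(\sqrt d),
$$
$$
\Phi_i=q_i(r_i/p_i+\iota')x_i,\qquad \gamma=1/\|a\circ s\| .
$$
We evaluate the terms of Lemma 6 up to $o(\sqrt n)$. Since $(I-\iota H)^{-1}=I+\iota'H$, the first term is $(\iota-\iota')\sum a_ih_i$. The second is $2\sum a_ih_i(1/p_i+\iota')$. The last three add up to $-2\|a\circ s\|$.

For the remaining term, put
$$
\Sigma=\operatorname{diag}(s)\Gamma\operatorname{diag}(s),\qquad \xi=\{r-p(\lambda)\}/\sigma,\qquad g=H\xi.
$$
Then $\Sigma\preceq\operatorname{diag}(a)$ and $\Sigma H=(1-\iota)\operatorname{diag}(a)H$. Up to a vector whose mean square is $o(v)$,
$$
(\Phi^\top\ell)/s=(1+\iota')g+s\circ\xi\circ g .
$$
Both $\mathrm Eg_i^2$ and $\mathrm E\xi_i^2g_i^2$ equal $h_i\{1+o(1)\}$, and $\mathrm E\xi_ig_i^2=O(h_i^2)$. Therefore
$$
\mathrm E\,\ell^\top\Phi\Gamma\Phi^\top\ell\le\sum_ia_ih_i(1+\iota'+s_i^2)+o(\sqrt n).
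$$
Since $1+s_i^2=1/p_i$ and $\mathrm EV_0=\{1+o(1)\}\sum a_i$, we conclude that
$$
\rho-1\ge\frac{\sum_ia_ih_i(1/p_i+\iota)-2\|a\circ s\|}{\sum_ia_i}-o(\alpha). \tag{A.19}
$$

Now let $\lambda\in\Lambda$ be arbitrary, and evaluate all quantities at $\lambda$. Put
$$
a_i^0=\frac{(h_i/p_i-\tau_0)_+}{\alpha s_i^2}.
$$
By the definition of $\tau_0$,
$$
\sum_ia_i^0(h_i/p_i-\tau_0)=2\|a^0\circ s\|=4\sqrt n.
$$
Also $a_i^0\le C$, and hence $\sum a_i^0\ge n/C$.

Apply (A.19) with $\iota=0$, $a=a^0+\delta$ and $\lambda_0=(1-\delta)\lambda+\delta\lambda_c$. Passing from $\lambda$ to $\lambda_0$ multiplies each $p_i,s_i,h_i$ by $1+O(\delta)$. So $\rho-1\ge\tau_0(\lambda)-C\delta\alpha-o(\alpha)$, uniformly in $\lambda$. Since $\delta$ is arbitrary, the general lower bound follows.

For response homogeneity groups, use $a_i^0=(\eta_i-\tau)_+/(\alpha s_i^2)$. This vector is constant within groups, so $\operatorname{diag}(a)$ commutes with $H$. We may then take $\iota=1-\delta$. Because $\eta_i=h_i(1/p_i+1)$, the same argument gives $\rho-1\ge\tau(\lambda)-C\delta\alpha-o(\alpha)$. ∎

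**Proof of Result 4.** Index the three levels by $k=0,1,2$. Let $c=(1,-2,1)$, so that $\sum c_kx_k=0$. Fix proportions $f_k>0$, and a $\lambda_0$ whose probabilities $p_k$ lie in $(p_-,p_+)$. Give every unit at level $k$ the value $y_k=c_kp_k/(f_kq_k)$, and put $\omega_k=c_k^2/(f_kq_k)$.

Choose integers $n_k=nf_k+O(1)$ that sum to $n$. For $(\mu,\vartheta)\in\mathbb R\times\mathbb R^2$, consider the population with $n_k+\lfloor\mu\sqrt n\rfloor c_k$ units at level $k$, and let $\lambda=\lambda_0+\vartheta/\sqrt n$. The auxiliary totals do not depend on $\mu$. An aggregate estimator is thus a function of the three respondent counts $R_k$. Moreover,
$$
\frac{Y-\sum_kn_ky_k}{\sqrt n}\to\mu\sum_k\omega_kp_k,\qquad\frac{V_0}n\to\sum_k\omega_kp_k .
$$

Add to the $R_k$ independent variables that are uniform on $(0,1)$, which loses no information. Centre at $n_kp_k$ and divide by $\sqrt n$. By the binomial local limit theorem, these variables converge in total variation to independent variables
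$$
Z_k\sim N(\mu c_kp_k+f_k\sigma_k^2x_k^\top\vartheta,\ f_k\sigma_k^2).
$$
The mean of $Z$ ranges over $\mathbb R^3$, and
$$
\mu=\frac{\sum_kc_k\,\mathrm EZ_k/(f_k\sigma_k^2)}{\sum_k\omega_k}.
$$
The minimax quadratic risk for $\mu$ in this Gaussian experiment is therefore $(\sum\omega_k/p_k)/(\sum\omega_k)^2$.

This risk is the supremum of the Bayes risks for finitely supported priors and truncated quadratic losses. Such Bayes risks pass to the limit under convergence in total variation; this is the asymptotic minimax argument of Le Cam (1972). Hence
$$
\liminf_n\ \sup\frac M{V_0}\ge\frac{(\sum\omega_kp_k)(\sum\omega_k/p_k)}{(\sum\omega_k)^2}.
$$
Let $p_0\to p_-$ and $p_2\to p_+$, and choose the $f_k$ so that $\omega/\sum\omega_k\to(\frac12,0,\frac12)$. The right-hand side tends to $(p_-+p_+)^2/(4p_-p_+)$. ∎

## References

Beaumont, J.-F. (2005). Calibrated imputation in surveys under a quasi-model-assisted approach. *J. R. Stat. Soc. B* 67, 445–458.

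Cao, W., Tsiatis, A. A. and Davidian, M. (2009). Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. *Biometrika* 96, 723–734.

Delarue, A. and Lobel, I. (2026). Minimax-optimal static estimators under interference. arXiv:2611.02048.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* 87, 376–382.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9, 586–596.

Firth, D. (1993). Bias reduction of maximum likelihood estimates. *Biometrika* 80, 27–38.

Firth, D. and Bennett, K. E. (1998). Robust models in probability sampling. *J. R. Stat. Soc. B* 60, 3–21.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations I. *Ann. Math. Statist.* 36, 1707–1722.

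Hasler, C. (2022). Inference from sampling with response probabilities estimated via calibration. arXiv preprint.

Henmi, M. and Eguchi, S. (2004). A paradox concerning nuisance parameters and projected estimating functions. *Biometrika* 91, 929–941.

Herren, A. and Hahn, P. R. (2023). On true versus estimated propensity scores for treatment effect estimation with discrete controls. arXiv:2305.11163.

Hirano, K., Imbens, G. W. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica* 71, 1161–1189.

Hodges, J. L. and Lehmann, E. L. (1950). Some problems in minimax point estimation. *Ann. Math. Statist.* 21, 182–197.

Houdré, C. (1997). The iterated jackknife estimate of variance. *Statist. Probab. Lett.* 35, 197–201.

Karwa, V. and Airoldi, E. M. (2023). On the admissibility of Horvitz-Thompson estimator for estimating causal effects under network interference. arXiv:2312.01234.

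Kim, J. K. and Kim, J. J. (2007). Nonresponse weighting adjustment using estimated response probability. *Canad. J. Statist.* 35, 501–514.

Le Cam, L. (1972). Limits of experiments. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* 1, 245–261.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89, 846–866.

Rosenbaum, P. R. (1987). Model-based direct adjustment. *J. Amer. Statist. Assoc.* 82, 387–394.

Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.

Tan, Z. (2010). Bounded, efficient and doubly robust estimation with inverse weighting. *Biometrika* 97, 661–682.
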